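# Centibrooms Suffice: Finite Causal Shapes for Positive Knowledge and Weak-Order Coordination Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns deterministic, failure-free systems with a global clock and upper bounds on message delays. For such systems, Ben-Zvi and Moses proved that nested common knowledge of an external event requires a causal structure called a *centibroom*. They asked what more general formulas and coordination tasks require. We show that two broad classes need no further structure. First, every negation-free epistemic formula has a *shape*: a finite and/or combination of centibrooms that is necessary for the formula under every protocol and sufficient under full information. The formula may use distributed knowledge, fixed points and infinite connectives, and its shape is the same in all networks. Second, consider any task that constrains which events occur and which events occur no later than given responses. A finite shape determines exactly when some solution on a strongly connected network can have performed a given set of responses. Both results follow from an emulation theorem. Shapes are computable for finite formulas without distributed knowledge. For tasks with monotone dependencies they are explicit, and yield a protocol that is optimal in every run. For general tasks of the above kind, no computable function bounds the length of the centibrooms needed.

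## Categories and Subject Descriptors

[**Theory of computation**]: Logic — *Modal and temporal logics*; Models of computation — *Distributed computing models*

## 1. INTRODUCTION

Agents that coordinate their actions must know something about one another, and they acquire this knowledge by communicating. *Knowledge gain* theorems say what communication is unavoidable. In asynchronous systems, Chandy and Misra [6] showed that nested knowledge requires a message chain. With a clock and delay bounds, the passage of time also conveys information. Ben-Zvi and Moses [5] showed that nested knowledge then requires a *centipede*. Common knowledge, which underlies simultaneous action [14], requires a *broom*.

The main theorem of their paper [4] combines the two. If the formula

$$C_{G_k}C_{G_{k-1}}\cdots C_{G_1}\mathsf{occ}(e)$$

holds for an external event $e$, then the run contains a *centibroom*. This is a causal chain from $e$ whose $h$th node is guaranteed to reach all of $G_h$ in time. They deduce that a task given by a fixed preorder on responses requires one centibroom for each path in the preorder. All dependencies in such a task are conjunctive, and many natural tasks do not have this form.

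EXAMPLE 1. *Two flood gauges stand upstream of a town.*

- *The **warden** may ring the bell once either gauge has tripped.*
- *Each of five **boatmen** may put out once the bell has been rung, provided that at least three boats, counting his own, are then on the water.*

*News travels only by couriers, whose journey times are bounded. What must the couriers have done before a given boatman can put out?*

The difficulty is that an agent may know a disjunction without knowing either disjunct. A boatman need not know which gauge tripped or which boats will join him. A further difficulty arises when responses exclude one another.

EXAMPLE 2. *The town of Example 1 owns a single pump. Whenever boats put out, exactly one boatman must take charge of it, no later than the first launch.*

The concluding section of [4] asks about three extensions: Boolean dependence on triggers, more general dependence among responses, and general temporal-epistemic formulas. One might expect each to call for a new causal structure. Call a finite and/or combination of centibrooms a *shape*. We prove the following for deterministic protocols in the failure-free model of [4].

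- **Emulation (Theorem 2).** Any epistemic state satisfying the nested common knowledge formulas that correspond to the centibrooms of a run can emulate that run, with no further communication.
- **General knowledge gain (Theorem 3).** Every negation-free epistemic formula has a shape that is necessary under all protocols and sufficient under full information. The shape is independent of the network and the time. It is computable when the formula is finite and does not use distributed knowledge. The main theorem of [4] is the case of a single string of common knowledge operators.
- **General tasks (Theorem 4).** A *weak-order task* is any and/or combination of conditions saying that an event occurs, that it does not occur, or that it occurs no later than a given response. Both examples are of this kind. For every such task and set of responses, one shape determines, on all strongly connected networks, when some solution can have performed those responses.
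- **Explicit shapes and their limits (Theorems 5 and 6).** For monotone dependencies we describe the shape and, on strongly connected networks, give a protocol that is optimal in every run. For weak-order tasks in general, the shape cannot be computed, even with six responding agents and two triggers.

This answers the first question of [4], the second for weak-order tasks, and the third for negation-free formulas without temporal operators.

Related work has extended the theory in other directions. Time-stamped knowledge is treated in [3]. Gonczarowski [11] and Gonczarowski and Moses [12] characterise conjunctions of numerical timing constraints. Dan, Manohar and Moses [8] dispense with clocks, and Nataf, Goren and Moses [18] study ordered response under crashes. We do not treat numerical constraints, clockless systems or failures. Those papers find the causal structure of a particular family of tasks, whereas we show that one family of structures is complete for all the formulas and tasks above.

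Several of our tools have precedents. Parikh and Krasucki [20] used Higman's lemma to describe levels of knowledge finitely. Apt, Witzel and Zvesper [1] proved that knowledge distributes over disjunctions of positive formulas in a broadcast model without forwarding. Preservation of positive formulas under morphisms is standard in the logical study of task solvability [13, 19]. Our hierarchies are timed relatives of Chwe's hierarchies of cliques [7]. Encoding loop contractibility in a task is an idea of Gafni and Koutsoupias [10] and of Herlihy and Rajsbaum [15].

Section 2 fixes the model and recalls the theorem of [4]. Section 3 proves the emulation theorem. Sections 4 and 5 apply it to formulas and to tasks, and Section 6 lists open problems.

## 2. BACKGROUND

## 2.1 Synchronous networks

Fix a finite set $\Pi$ of *participants*, the agents mentioned by a formula or task, and a finite set $T$ of *triggers*. A network $\mathsf{Net}$ consists of a finite set of agents containing $\Pi$, directed channels $(i,j)$ with integer bounds $b_{ij}\ge1$, and, for each trigger, an agent at which it may arrive. Write $\delta(i,j)$ for the weighted distance from $i$ to $j$. In a strongly connected network, $\Delta$ denotes the largest distance.

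A *node* $\langle i,m\rangle$ is an agent together with a time $m\in\mathbb N$. A *slot* $(i,j,m)$ is a channel together with a time. A *schedule* $\sigma$ gives each trigger $e$ a time $\sigma(e)\in\mathbb N\cup\{\infty\}$, where $\infty$ means that $e$ never occurs. It also gives each slot $(i,j,m)$ a delay $d\in\{1,\dots,b_{ij}\}$. The slot then leaves $\langle i,m\rangle$ and arrives at $\langle j,m+d\rangle$. Every schedule is possible.

Protocols are deterministic and have fixed initial states. At each time an agent reads the clock and whatever has arrived, and updates its state. It may then perform responses and send one message on each outgoing channel. A protocol and a schedule determine a run. The schedule $\sigma_r$ of a run $r$ has the trigger times of $r$, the actual delays on slots that carry messages, and maximal delays on all other slots.

The *view* $v_\sigma(\theta)$ at $\theta=\langle i,m\rangle$ consists of $\theta$, the triggers occurring there, the view at $\langle i,m-1\rangle$ if $m>0$, and the views at the nodes from which slots arrive at $\theta$. Under the *full-information protocol*, an agent's state is its view, which it sends in every slot. By induction on time, under any protocol the state of $i$ at time $m$ and everything $i$ has done by then are functions of $v_\sigma(\langle i,m\rangle)$.

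## 2.2 Syncausality and bound guarantees

Let $\leadsto_\sigma$ be the partial order on nodes generated by the steps from $\langle i,m\rangle$ to $\langle i,m+1\rangle$ and by the slots of $\sigma$. For $\sigma=\sigma_r$ this is the *syncausality* relation of $r$ in [4], with the unused slots serving as null messages. The *bound guarantee* $\langle i,m\rangle\dashrightarrow\langle j,m'\rangle$ holds when $m+\delta(i,j)\le m'$. The following properties are immediate.

FACT 1. *(a) The view $v_\sigma(\theta)$ determines the nodes $\theta'\leadsto_\sigma\theta$ and their views. (b) Lengthening delays can only shrink $\leadsto_\sigma$. (c) If $\theta\dashrightarrow\theta'$, then $\theta\leadsto_\sigma\theta'$ for every $\sigma$.*

## 2.3 Definition of knowledge

A *structure* $M$ has a set of worlds, an equivalence relation $\sim_i$ for each $i\in\Pi$, and a set $E(w)\subseteq T$ for each world $w$.

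*Positive formulas* are built from atoms $\mathsf{occ}(e)$ and variables using conjunctions and disjunctions of arbitrary sets of formulas, the operators $K_i,C_G,D_G$, and least and greatest fixed points $\mu X$ and $\nu X$. The semantics is the usual one (see [9]):

- $\mathsf{occ}(e)$ holds at $w$ if $e\in E(w)$;
- $K_i\varphi$ holds at $w$ if $\varphi$ holds at every $w'\sim_iw$;
- $C_G\varphi$ holds at $w$ if $\varphi$ holds at every world reachable in zero or more steps $\sim_i$ with $i\in G$;
- $D_G\varphi$, for $G\ne\emptyset$, holds at $w$ if $\varphi$ holds at every $w'$ such that $w'\sim_iw$ for all $i\in G$.

Thus $C_{\{i\}}$ is $K_i$, and $C_\emptyset\varphi$ is $\varphi$. If $i\in G$, the truth value of $C_G\varphi$ is constant on each class of $\sim_i$.

A protocol $P$ and a time $t$ give a structure $M(P,t)$. Its worlds are the runs, $\sim_i$ is equality of $i$'s states at time $t$, and $E$ lists the triggers that have occurred by $t$. For the full-information protocol we write $F(\mathsf{Net},t)$ and identify runs with schedules.

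A map $g:M\to M'$ is a *morphism* if $w\sim_iw'$ implies $g(w)\sim_ig(w')$, and $E(g(w))\subseteq E(w)$ for all $w$.

LEMMA 1. *If $g$ is a morphism and a closed positive formula holds at $g(w)$, then it holds at $w$.*

PROOF. Interpret each variable by sets $Z$ in $M$ and $Z'$ in $M'$ with $g^{-1}Z'\subseteq Z$. We show by induction that the same inclusion holds for the truth sets of every formula. Atoms, connectives and knowledge operators are immediate.

For a fixed point, let $\Phi,\Phi'$ be the monotone operators defined by its body. If $Z'$ is the greatest fixed point of $\Phi'$, then $g^{-1}Z'\subseteq\Phi(g^{-1}Z')$. So $g^{-1}Z'$ lies in the greatest fixed point of $\Phi$. If $Z$ is the least fixed point of $\Phi$, put $Z'=\{w':g^{-1}(w')\subseteq Z\}$. Then $g^{-1}\Phi'(Z')\subseteq\Phi(Z)=Z$, so $\Phi'(Z')\subseteq Z'$. Hence $Z'$ contains the least fixed point of $\Phi'$. □

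The map sending a schedule to the resulting run of $P$ is a morphism $F(\mathsf{Net},t)\to M(P,t)$, and it sends $\sigma_r$ to $r$. This gives:

FACT 2. *A closed positive formula that holds at time $t$ in a run $r$ of any protocol holds at $\sigma_r$ in $F(\mathsf{Net},t)$.*

Our necessary conditions also apply when there are other inputs or several initial states. Fix these as in the run under study, and note that the inclusion of the resulting subsystem is a morphism.

## 2.4 Centibrooms and shapes

A *situation* is a triple $s=(\mathsf{Net},\sigma,t)$. Given $s$, let $N_t$ be the set of nodes of time at most $t$, and put

$$G(\theta)=\{i\in\Pi:\theta\dashrightarrow\langle i,t\rangle\}.$$

A *signature* is a sequence $u=\langle e,G_1,\dots,G_k\rangle$ with $e\in T$ and $G_h\subseteq\Pi$. Its *length* is $k\ge0$, and its formula is $\kappa_u=C_{G_k}\cdots C_{G_1}\mathsf{occ}(e)$.

DEFINITION 1 (CENTIBROOM, [4]). *A **centibroom** for $u$ in $s$ is a chain $\theta_0\leadsto_\sigma\cdots\leadsto_\sigma\theta_k$ in $N_t$ such that $e$ occurs at $\theta_0$ and $G_h\subseteq G(\theta_h)$ for $1\le h\le k$. Nodes may repeat. If such a chain exists, we say that $s$ **contains** $u$.*

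DEFINITION 2 (SHAPE). *A **shape** is a finite family $\mathcal S$ of finite sets of signatures. A situation **has** this shape if it contains every signature in some member of $\mathcal S$.*

A shape mentions no times, no bounds and no agents outside $\Pi$.

THEOREM 1 (NESTED COMMON KNOWLEDGE GAIN, [4]). *If $\kappa_u$ holds at time $t$ in a run $r$ of any protocol, then $(\mathsf{Net},\sigma_r,t)$ contains $u$. Conversely, if $(\mathsf{Net},\sigma,t)$ contains $u$, then $\kappa_u$ holds at $\sigma$ in $F(\mathsf{Net},t)$.*

The first assertion is Theorem 5 of [4]. The converse follows the sufficiency arguments for centipedes and brooms in [2]. For completeness we verify both in the next section.

## 3. CENTIBROOMS & EMULATION

Fix $s=(\mathsf{Net},\sigma,t)$. A *down-set* is a subset $R\subseteq N_t$ closed under $\leadsto_\sigma$-predecessors. The schedule $\sigma|R$ keeps the triggers that occur in $R$ and cancels the others. It keeps the delays of slots that arrive in $R$ and makes all other delays maximal. Slowing a run in this way is the basic device of [5]. We need to know which part of $R$ a participant can observe.

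LEMMA 2. *Let $R,R'$ be down-sets and let $i\in\Pi$.*

a) *Every node of $R$ has the same view in $\sigma|R$ as in $\sigma$.*

b) *If $R$ and $R'$ contain the same nodes $\theta$ with $i\in G(\theta)$, then $\sigma|R\sim_i\sigma|R'$ in $F(\mathsf{Net},t)$.*

PROOF. (a) Consider a slot that arrives outside $R$ in $\sigma$. In $\sigma|R$ it arrives at the same or a later node of the same agent, hence again outside $R$. So the same slots and triggers reach each node of $R$ in both schedules. These slots leave from nodes of $R$, and the claim follows by induction on time.

(b) Let $V=\{\theta:i\in G(\theta)\}$. We show by induction on time that each $\theta=\langle j,m\rangle\in V$ has the same view in $\sigma|R$ and $\sigma|R'$. If $\theta\in R$, then $\theta\in R'$ and (a) applies.

Otherwise $\theta$ lies in neither set, and no trigger occurs there in either schedule. A slot arrives at $\theta$ in $\sigma|R$ exactly when it has the form $(l,j,m-b_{lj})$ and its arrival node in $\sigma$ lies outside $R$. That arrival node is $\langle j,m'\rangle$ for some $m'\le m$, and so belongs to $V$. The condition is therefore the same for $R'$. The nodes $\langle l,m-b_{lj}\rangle$ and $\langle j,m-1\rangle$ also belong to $V$, so their views agree by induction. Hence the views at $\theta$ agree. Finally, $\langle i,t\rangle\in V$. □

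Write $\bar\sigma=\sigma|N_t$. By (a), exchanging $\sigma$ and $\bar\sigma$ is a morphism of $F(\mathsf{Net},t)$ to itself. The two schedules thus satisfy the same closed positive formulas.

PROOF OF THEOREM 1. We show by induction on $k$ that if $\kappa_u$ holds at $\sigma|R$, then $s$ has a centibroom for $u$ inside $R$. Taking $R=N_t$ and using Fact 2 then gives the first assertion.

The case $k=0$ is clear. For $k>0$, repeatedly delete from $R$ a maximal node $\theta$ with $G_k\not\subseteq G(\theta)$, until none remains. Call the result $R'$. By Lemma 2(b), each deletion is invisible to some member of $G_k$. So the formula of $\langle e,G_1,\dots,G_{k-1}\rangle$ holds at $\sigma|R'$. Take a centibroom for this signature inside $R'$, and append a maximal node of $R'$ above its last node.

Conversely, let $\theta_0,\dots,\theta_k$ be a centibroom. Let $Y_h$ be the set of schedules with the same view as $\sigma$ at $\theta_h$. Then $\mathsf{occ}(e)$ holds throughout $Y_0$. By Fact 1, $Y_h\subseteq Y_{h-1}$, and $Y_h$ is closed under $\sim_i$ for $i\in G_h$. By induction, $C_{G_h}\cdots C_{G_1}\mathsf{occ}(e)$ holds throughout $Y_h$, which contains $\sigma$. □

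We now record the causal content of $s$ in finitely many signatures. Consider a chain $\theta_1\leadsto_\sigma\cdots\leadsto_\sigma\theta_k$ of distinct nodes of $N_t$, with $k\ge1$, such that a trigger $e$ occurs at $\theta_1$. Associate with it the signature

$$\langle e,G(\theta_1),\dots,G(\theta_k)\rangle.$$

Let $B_\theta$ be the set of signatures obtained from chains ending at $\theta$. The *basis* of $s$ is the finite set $B(s)=\bigcup_{\theta\in N_t}B_\theta$. Taking $\theta_0=\theta_1$ shows that $s$ contains every member of its basis.

THEOREM 2 (EMULATION). *Let $s=(\mathsf{Net},\sigma,t)$ be a situation. Let $w$ be a world of an arbitrary structure $M$ at which $\kappa_u$ holds for all $u\in B(s)$. Then there is a morphism $g:M\to F(\mathsf{Net},t)$ with $g(w)=\bar\sigma$. Moreover, each schedule $g(w')$ has no trigger after time $t$, and depends only on which of these formulas hold at $w'$.*

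PROOF. For each world $w'$, define

$$R(w')=\{\theta\in N_t:\kappa_u\text{ holds at }w'\text{ for all }u\in B_\theta\}.$$

We first check that this is a down-set. Suppose that $\theta'\leadsto_\sigma\theta$, where $\theta'\ne\theta$ and $\theta\in R(w')$, and let $u\in B_{\theta'}$. A chain giving $u$ can be extended by $\theta$, so $C_{G(\theta)}\kappa_u$ holds at $w'$. Hence $\kappa_u$ holds at $w'$.

Put $g(w')=\sigma|R(w')$. By hypothesis $R(w)=N_t$, so $g(w)=\bar\sigma$. The last sentence of the theorem is clear from the definition.

Suppose that $e$ occurs in $g(w')$, at a node $\theta$. Then $\theta\in R(w')$ and $\langle e,G(\theta)\rangle\in B_\theta$. Therefore $e\in E(w')$.

Finally, suppose that $w'\sim_iw''$ and $i\in G(\theta)$. Every $\kappa_u$ with $u\in B_\theta$ begins with $C_{G(\theta)}$, and so has the same truth value at $w'$ and $w''$. Thus $\theta\in R(w')$ if and only if $\theta\in R(w'')$. Lemma 2(b) gives $g(w')\sim_ig(w'')$. □

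In operational terms, each participant in $M$ can compute from its own information a view in $\mathsf{Net}$. In every world these views fit together into a single run, and that run uses only triggers that really occurred. The structure $M$ may come from a different network and a different time.

The second ingredient is a finiteness property. A quasi-order is a *well-quasi-order* if every infinite sequence has terms $x_m\le x_n$ with $m<n$. Higman's lemma [16] states that finite sequences over a well-quasi-order are well-quasi-ordered, where one sequence is below another if it is termwise below a subsequence of it.

LEMMA 3. *Every class $\mathcal X$ of situations has members $s_1,\dots,s_p$, with $p\ge0$, such that every member of $\mathcal X$ has the shape $\{B(s_1),\dots,B(s_p)\}$.*

PROOF. Write $u\le u'$ if $u$ is obtained from $u'$ by deleting groups. Since $T$ and $\Pi$ are finite, this is a well-quasi-order by Higman's lemma. A situation that contains $u'$ contains every $u\le u'$.

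For finite sets of signatures, write $U\le U'$ if each member of $U$ is below a member of $U'$. A second application of Higman's lemma shows that this too is a well-quasi-order.

If the lemma fails, we can choose $s_1,s_2,\ldots$ in $\mathcal X$ so that, for all $m<n$, some member of $B(s_m)$ is not contained in $s_n$. But $B(s_m)\le B(s_n)$ for some $m<n$, and then $s_n$ contains all of $B(s_m)$. □

## 4. RELATING POSITIVE KNOWLEDGE & FINITE SHAPES

We can now extend Theorem 1 from the formulas $\kappa_u$ to the entire positive language.

THEOREM 3 (GENERAL KNOWLEDGE GAIN). *For every closed positive formula $\varphi$ there is a shape $\mathcal S_\varphi$ such that the following hold for all networks and times.*

a) *If $\varphi$ holds at time $t$ in a run $r$ of any protocol, then $(\mathsf{Net},\sigma_r,t)$ has the shape $\mathcal S_\varphi$.*

b) *If $(\mathsf{Net},\sigma,t)$ has the shape $\mathcal S_\varphi$, then $\varphi$ holds at $\sigma$ in $F(\mathsf{Net},t)$.*

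*If $\varphi$ is finite and does not use $D_G$, then such a shape can be computed from $\varphi$.*

PROOF. Let $\mathcal X$ be the class of situations $(\mathsf{Net},\sigma,t)$ for which $\varphi$ holds at $\sigma$ in $F(\mathsf{Net},t)$. Let $\mathcal S_\varphi=\{B(s_1),\dots,B(s_p)\}$ be given by Lemma 3. Part (a) follows from Fact 2.

For (b), suppose that the situation contains all of $B(s_j)$, where $s_j=(\mathsf{Net}_j,\sigma_j,t_j)$. By Theorem 1, the corresponding formulas hold at $\sigma$. Theorem 2 gives a morphism $F(\mathsf{Net},t)\to F(\mathsf{Net}_j,t_j)$ sending $\sigma$ to $\bar\sigma_j$, where $\varphi$ holds. By Lemma 1, $\varphi$ holds at $\sigma$.

To compute a shape, we rewrite $\varphi$ by rules that are valid in every $F(\mathsf{Net},t)$.

*Persistent sets.* In such a structure, write $\rho\preceq\sigma$ if every signature contained in $(\mathsf{Net},\rho,t)$ is contained in $(\mathsf{Net},\sigma,t)$. This quasi-order has finitely many classes, because $N_t$ is finite. Call its upward closed sets *persistent*.

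By (a) and (b), closed positive formulas define persistent sets. By Theorem 1, each persistent set is defined by a possibly infinite disjunction of conjunctions of formulas $\kappa_u$. Hence a positive formula defines a persistent set whenever its free variables denote persistent sets.

Write $\psi\equiv\psi'$ if the two formulas agree in every $F(\mathsf{Net},t)$ under all such interpretations. Equivalent subformulas may be substituted for one another. This holds under $\mu$ and $\nu$ as well: the extremal fixed points of each of two equivalent bodies are persistent, and so are fixed points of the other.

*Disjunctions.* Let $\sigma^{(i)}=\sigma|R$, where $R=\{\theta:\theta\leadsto_\sigma\langle i,t\rangle\}$. By Lemma 2(a), $\sigma^{(i)}\sim_i\sigma$. By Fact 1, $\sigma^{(i)}\preceq\sigma$, and $\sigma^{(i)}$ is determined by $i$'s view at time $t$. So $\sigma^{(i)}$ is a least element of the $\sim_i$-class of $\sigma$. For persistent $Z$ we obtain

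$$\sigma\in K_iZ\iff\sigma^{(i)}\in Z.\tag{1}$$

Consequently $K_i$ distributes over disjunctions, up to $\equiv$.

*Fixed points.* A *term* is a possibly empty string of operators $C_G$ applied to an atom or a variable. A *normal form* is a finite disjunction of finite conjunctions of terms. Write a normal form as $\psi=\bigvee_j(\beta_j\wedge\xi_j)$, where $\xi_j$ collects the terms ending in $X$ and $\beta_j$ collects the others. Let $H_j$ be the union of the groups occurring in $\xi_j$. We claim that

$$\mu X.\psi\equiv\bigvee_{j:\ \xi_j\text{ has no terms}}\beta_j,\qquad\qquad\nu X.\psi\equiv\bigvee_jC_{H_j}\beta_j.\tag{2}$$

The first right-hand side is contained in every fixed point. It is itself a fixed point, because every term ending in $X$ implies $X$.

For the second equivalence, let $Z$ be the greatest fixed point. The set defined by $C_{H_j}\beta_j$ satisfies $\beta_j$ and is closed under $\sim_i$ for $i\in H_j$. It is therefore contained in its own image under $\psi$, and hence in $Z$.

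Conversely, let $\sigma\in Z$. Choose a $\preceq$-minimal $\rho\in Z$ with $\rho\preceq\sigma$. Choose $j$ such that $\beta_j\wedge\xi_j$ holds at $\rho$ when $X$ denotes $Z$. Put $Y=\{\rho':\rho\preceq\rho'\}$. By persistence, $\beta_j$ holds throughout $Y$.

Let $i\in H_j$. The formula $\xi_j$ implies $K_iX$, so $\rho^{(i)}\in Z$. Since $\rho^{(i)}\preceq\rho$, minimality gives $\rho^{(i)}\in Y$. By (1), $\rho\in K_iY$, and persistence gives $Y\subseteq K_iY$. Thus $Y$ is closed under $\sim_i$ for all $i\in H_j$. So $C_{H_j}\beta_j$ holds throughout $Y$, and in particular at $\sigma$. This proves (2).

*The algorithm.* Replace each subformula $C_G\chi$ of $\varphi$ by $\nu X.(\chi\wedge\bigwedge_{i\in G}K_iX)$, with $X$ fresh. Then put the subformulas in normal form from the inside out. This uses propositional distributivity, the distribution of $K_i$ over disjunctions, the distribution of $C_G$ over conjunctions, and (2). The result is a finite disjunction of finite conjunctions of formulas $\kappa_u$. By Theorem 1 and Fact 2, the corresponding shape satisfies (a) and (b). □

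As an illustration, consider

$$\nu X.\Big(\mathsf{occ}(e)\wedge\bigvee_{|G|=q}\ \bigwedge_{i\in G}K_iX\Big).$$

This is a quorum version of common knowledge, in which the quorum may change at every level. By (2), under any protocol it nevertheless requires a broom for a single group of $q$ participants.

In Sections 3 and 4, participant $i$ enters only through the node $\langle i,t\rangle$. The proofs are unchanged if the participants are names for arbitrary nodes of $N_t$. Theorem 3 thus also applies to finitely many of the time-stamped knowledge operators of [3], with the legs of the centibrooms ending at the named nodes.

## 5. CHARACTERIZING WEAK-ORDER TASKS

## 5.1 Existence of a finite shape

Let $A$ be a finite set of *responses*. Each belongs to one participant and is performed at most once in a run. A *history* is a map $\eta:T\cup A\to\mathbb N\cup\{\infty\}$ giving the times of the events. Say that $\eta'$ *respects* $\eta$ if the same events occur in both and

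$$\eta(x)\le\eta(\alpha)<\infty\ \Longrightarrow\ \eta'(x)\le\eta'(\alpha)\qquad(x\in T\cup A,\ \alpha\in A).$$

DEFINITION 3 (WEAK-ORDER TASK). *A **weak-order task** is a set $\Gamma$ of histories that contains every history respecting one of its members. A protocol **solves** $\Gamma$ if the histories of all its runs lie in $\Gamma$. A set $Q\subseteq A$ is **attainable** in $(\mathsf{Net},\sigma,t)$ if some protocol solving $\Gamma$ on $\mathsf{Net}$ performs all of $Q$ by time $t$ under $\sigma$.*

Equivalently, $\Gamma$ is defined by a finite and/or combination of the statements "$x$ occurs", "$x$ does not occur", and "$x$ and $\alpha$ occur, $x$ no later than $\alpha$". The ordered joint response and general ordered response problems of [4] are of this kind. So are quorum rules, exclusive choices and parity constraints on the responses performed. A task may demand that responses eventually occur. It may not demand strict precedence, a numerical deadline, or that a response precede a trigger.

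THEOREM 4 (SHAPE THEOREM). *For every weak-order task $\Gamma$ and every $Q\subseteq A$ there is a shape $\mathcal S$ such that:*

a) *every situation in which $Q$ is attainable has the shape $\mathcal S$;*

b) *$Q$ is attainable in every situation that has the shape $\mathcal S$ and whose network is strongly connected.*

PROOF. Apply Lemma 3 to the class of situations in which $Q$ is attainable. The resulting shape satisfies (a).

For (b), let $s=(\mathsf{Net},\sigma,t)$ contain all of $B(s_0)$, where a solution $P_0$ attains $Q$ in $s_0=(\mathsf{Net}_0,\sigma_0,t_0)$. Theorems 1 and 2 give a morphism

$$g:F(\mathsf{Net},t)\to F(\mathsf{Net}_0,t_0),\qquad g(\sigma)=\bar\sigma_0.$$

For a schedule $\rho$ of $\mathsf{Net}$, form $\hat\rho$ from $g(\rho)$ by inserting the missing triggers. If $e$ occurs in $\rho$ but not in $g(\rho)$, it occurs in $\hat\rho$ at time $t_0+1+\rho(e)$. The same triggers then occur in $\rho$ and $\hat\rho$, and $\hat\rho$ agrees with $g(\rho)$ through time $t_0$.

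Define a nondecreasing function $\lambda$ by

$$\lambda(m)=t\quad(m\le t_0),\qquad\lambda(t_0+n)=t+\Delta+n\quad(n\ge1).$$

The new protocol communicates with full information. Under $\rho$, it performs at time $\lambda(m)$ each response that $P_0$ performs at time $m$ under $\hat\rho$.

We check that the participants can follow this rule. At time $t$, the view of $i$ under $\rho$ determines its view at time $t_0$ under $g(\rho)$, because $g$ is a morphism. This in turn determines the responses that $i$ performs by $t_0$ in $P_0$. At time $t+\Delta+n$, the view of $i$ includes the views of all nodes of time at most $t+n$. These determine which signatures $(\mathsf{Net},\rho,t)$ contains, and hence $g(\rho)$. They also determine all trigger times $\rho(e)<n$. So $i$ can compute the run of $P_0$ under $\hat\rho$ through time $t_0+n$.

Let $\eta\in\Gamma$ be the history of $P_0$ under $\hat\rho$, and let $\eta'$ be the history of the new protocol under $\rho$. The same events occur in both. Among those that occur, responses satisfy $\eta'(\alpha)=\lambda(\eta(\alpha))$ and triggers satisfy $\eta'(e)\le\lambda(\eta(e))$. For a trigger occurring in $g(\rho)$, the inequality holds because $g$ is a morphism. For the others it holds by construction. Thus $\eta'$ respects $\eta$, and the new protocol solves $\Gamma$. Since $g(\sigma)=\bar\sigma_0$, it performs all of $Q$ at time $t$ under $\sigma$. □

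The solution in (b) may depend on the situation and on $Q$. In Example 2, two boatmen may each be in a position to take the pump, although no solution lets both do so.

If $\sigma=\sigma_r$ for a run $r$, the solution can be made to use exactly the slots of $r$ under this schedule. This is Lamport's use of silence [17]. In a slot that $r$ leaves unused, the sender stays silent precisely when its view is the one it has under $\sigma_r$. A receiver that has heard nothing by the bound supplies that view itself. Every run of the modified protocol simulates a run of the original in which the silent slots have maximal delay.

## 5.2 Monotone dependencies

Suppose that $\alpha$ is to occur exactly when the set of triggers that occur satisfies a Boolean function $f$. This is solvable only if $f$ is monotone, because any further triggers may arrive after $\alpha$ has been performed. The following problem therefore covers all solvable cases of the question about Boolean triggers in [4]. It also allows cyclic and disjunctive dependence among responses.

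DEFINITION 4 (MONOTONE RESPONSE). *An instance gives each $\alpha\in A$ a monotone Boolean function $f_\alpha$ on subsets of $T\cup A$. A solution must guarantee both*

**Support:** *If $\alpha$ occurs at time $m$, then $f_\alpha$ holds of the set of events that have occurred by time $m$; and*

**Triggering:** *If $E$ is the set of triggers that occur, then the responses that occur form the largest set $L\subseteq A$ such that $f_\alpha(E\cup L)$ holds for all $\alpha\in L$.*

The largest set exists because such sets are closed under union. General ordered response is the case in which $f_\alpha$ is the conjunction of the predecessors of $\alpha$ in a preorder. For $A'\subseteq A$, write $I(A')$ for the set of participants to which the responses in $A'$ belong.

DEFINITION 5 (HIERARCHY). *A **hierarchy** for $\alpha$ is a rooted tree in which each vertex $v$ carries a nonempty cluster $A_v\subseteq A$ and a set $T_v\subseteq T$, such that:*

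- *$\alpha$ lies in the cluster of the root;*
- *the clusters along a branch are pairwise disjoint, and siblings have distinct clusters;*
- *for $\beta\in A_v$, the function $f_\beta$ holds of the union of $T_v$, $A_v$ and the clusters of the children of $v$.*

*Its signatures are $\langle e,I(A_{v_1}),\dots,I(A_{v_k})\rangle$, for every path $v_1,\dots,v_k$ from a vertex up to the root and every $e\in T_{v_1}$.*

There are finitely many hierarchies for $\alpha$. Their sets of signatures form a shape $\mathcal S_\alpha$, in which every signature has length at most $|A|$.

THEOREM 5 (HIERARCHY THEOREM). *Fix an instance of monotone response.*

a) *If a protocol guaranteeing Support performs $\alpha$ by time $t$ under $\sigma$, then $(\mathsf{Net},\sigma,t)$ has the shape $\mathcal S_\alpha$.*

b) *On a strongly connected network there is a solution that, under every schedule, performs each $\alpha$ at the first time at which the shape $\mathcal S_\alpha$ is present. No solution performs any response earlier under any schedule.*

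PROOF. (a) For a down-set $R$, let $T(R)$ be the set of triggers occurring in $R$. Let $Z(R)$ be the set of responses performed by time $t$ under $\sigma|R'$ for some down-set $R'\subseteq R$. By Support and monotonicity, $f_\beta(T(R)\cup Z(R))$ holds for all $\beta\in Z(R)$. Put

$$A(R)=Z(R)\setminus\bigcup_{R'\subsetneq R}Z(R'),$$

where $R'$ ranges over down-sets. Each member of $Z(R)$ lies in $A(R')$ for some $R'\subseteq R$.

Let $\theta$ be maximal in $R$, and let $\beta\in A(R)$. Then $\beta$ is performed by time $t$ under $\sigma|R$, but not under $\sigma|(R\setminus\{\theta\})$. By Lemma 2(b), its participant belongs to $G(\theta)$. Therefore

$$I(A(R))\subseteq G(\theta)\quad\text{for every maximal }\theta\in R.\tag{3}$$

We build a tree whose vertices are labelled by down-sets. Since $\alpha\in Z(N_t)$, we can label the root by some $R$ with $\alpha\in A(R)$. A vertex labelled $R$ carries $A(R)$ and $T(R)$. Its children are labelled by down-sets $R'\subsetneq R$, chosen so that the sets $A(R')$ are distinct, nonempty, and cover $Z(R)\setminus A(R)$. Labels shrink strictly along a branch, so the construction ends and the clusters on a branch are disjoint. The result is a hierarchy for $\alpha$.

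Take a path up to the root, with labels $R_1\subsetneq\cdots\subsetneq R_k$, and let $e\in T(R_1)$. Let $\theta_0$ be the node at which $e$ occurs. Successively choose a maximal node $\theta_h$ of $R_h$ above $\theta_{h-1}$. By (3), these nodes form the required centibroom.

(b) Use full information, with the stated rule for responding. The last group of every signature in $\mathcal S_\alpha$ includes the participant of $\alpha$. By Theorem 1, that participant can tell whether the shape is present.

Suppose that the signatures of a hierarchy are all contained at time $t$. Then the triggers carried by its root have occurred. The same tree is a hierarchy for every response in the root cluster. The subtree at a child is a hierarchy for every response in that child's cluster, and its signatures are prefixes of contained ones. So all these responses are performed by time $t$, which proves Support.

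By Support and monotonicity, the responses that occur lie in the set $L$ of Definition 4. If $L\ne\emptyset$, the single vertex carrying $L$ and $E$ is a hierarchy for each member of $L$. Each of its signatures $\langle e,I(L)\rangle$ is contained from time $\sigma(e)+\Delta$ on. This proves Triggering. Optimality follows from (a). □

Return to Example 1, and write $w$ for the warden. Boatman $i$ can put out exactly when there is a centibroom for $\langle e,\{w\},G,\{i\}\rangle$, for some gauge $e$ and some group $G$ of three boatmen. Such a centibroom supplies the signatures of a hierarchy that uses only the bell and the launches of $G\cup\{i\}$. Conversely, in any hierarchy for the launch of $i$, take a deepest vertex whose cluster includes a launch. That cluster includes three launches. The bell lies in it or in a child's cluster, at a vertex carrying a gauge. The path from that vertex to the root yields the centibroom, after nodes are repeated or dropped as needed.

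## 5.3 Shapes of general tasks are not computable

The proof of Theorem 4 gives no bound on the size of a shape. In contrast with Theorem 5, there is no computable bound.

THEOREM 6. *No algorithm, given a weak-order task $\Gamma$ and a set $Q$, outputs a number $\ell$ such that some shape satisfying Theorem 4 has only signatures of length at most $\ell$. This holds already for six participants and two triggers. In particular, no algorithm outputs such a shape.*

PROOF. It is undecidable whether an edge loop in a finite simplicial complex $K$ is contractible. This is a standard consequence of the Novikov–Boone theorem [21]. By attaching a triangulated cylinder along the loop, we may assume that the loop is a cycle on four distinct vertices. Call its edges, in order, West, South, East and North. Let $v_0$ be the vertex common to West and South.

*The task.* The triggers are $e_1,e_2$. The participants are $w_1,w_2$, and $a_{pq}$ for $p,q\in\{0,1\}$. Participant $w_j$ has one response $\omega_j$, and $Q=\{\omega_1,\omega_2\}$. Each $a_{pq}$ has one response for every vertex of $K$ other than $v_0$. Its *value* is the vertex whose response it has performed, or $v_0$ if it has performed none. The task requires the following at all times.

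1. Each $a_{pq}$ has performed at most one response, and the four values span a simplex.
2. All values lie in West unless $e_1$ has occurred, and in South unless $e_2$ has occurred.
3. All values lie in East if $\omega_1$ has occurred, and in North if $\omega_2$ has occurred.

To see that this is a weak-order task, let $\eta'$ respect a permitted history $\eta$, and fix a time $m$. If no response has occurred by $m$ in $\eta'$, the conditions hold. Otherwise choose, among those that have, a response $\alpha$ with $\eta(\alpha)$ largest. The responses performed by $m$ in $\eta'$ are exactly those performed by $\eta(\alpha)$ in $\eta$, and at least the same triggers have occurred. The conditions are preserved when triggers are added.

*The situations.* Let $n\ge2$ be even and put $t=n+1$. For $1\le h\le n$ and $p=h\bmod2$, put

$$G^1_h=\{a_{p0},a_{p1}\},\qquad G^2_h=\{a_{0p},a_{1p}\},$$

and then add $w_j$ to the last group $G^j_n$. The network consists of the participants and relays $z^j_h$, with $e_j$ arriving at $z^j_1$. All channels are present. Those from $z^j_h$ to members of $G^j_h$ have bound 1, and all others have bound $t+1$.

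For $0\le x,y\le n$, define a schedule $\sigma_{xy}$ as follows. Trigger $e_1$ occurs at time 1 if $x\ge1$, and never if $x=0$. The slot $(z^1_{h-1},z^1_h,h-1)$ has delay 1 for $2\le h\le x$. The second trigger and its relays are governed by $y$ in the same way. All other delays are maximal. Let $s_n$ be the situation with schedule $\sigma_{nn}$ and time $t$.

Up to time $t$, a causal path from $e_j$ follows the relays $z^j_h$ in order. It can leave $z^j_h$ for a member of $G^j_h$, where it must stay. A node $\theta$ of $z^j_h$ has $G(\theta)\subseteq G^j_h$, with equality at time $h$. A node of participant $i$ has $G(\theta)\subseteq\{i\}$. Hence

$$s_n\text{ contains }\langle e_j,H_1,\dots,H_k\rangle\iff\exists\,h_1\le\dots\le h_k\ \ \forall d:\ H_d\subseteq G^j_{h_d}.\tag{4}$$

*Fillings.* An *$n$-filling* is a map $c$ from $\{-1,\dots,n\}^2$ to the vertices of $K$ that sends the corners of each unit square into a simplex. In addition, it must send the first two columns into West, the last two columns into East, the first two rows into South and the last two rows into North.

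We claim that $Q$ is attainable in $s_n$ if and only if an $n$-filling exists. Write $[x]_p$ for the largest integer at most $x$ of parity $p$, so that $\{[x]_0,[x]_1\}=\{x-1,x\}$.

Suppose that a solution attains $Q$ in $s_n$. Under $\sigma_{xy}$, the views of $z^1_h$ through time $t$ depend only on whether $h\le x$, and those of $z^2_h$ only on whether $h\le y$. So the value of $a_{pq}$ at time $t$ depends only on $[x]_p$ and $[y]_q$. Denote it by $c([x]_p,[y]_q)$. This is unambiguous, because the arguments determine $p$ and $q$. Condition 1 gives the requirement on unit squares. Condition 2, for $x=0$ and for $y=0$, gives the West and South requirements. Participant $w_1$ cannot distinguish $\sigma_{ny}$ from $\sigma_{nn}$ at time $t$, and so has performed $\omega_1$ under both. Condition 3 now gives the East requirement, and North is symmetric.

Conversely, given a filling, run the full-information protocol. In any run, let $x$ be the largest $h\ge1$ for which the formula of $\langle e_1,G^1_1,\dots,G^1_h\rangle$ holds at time $t$, or 0 if there is none. Define $y$ similarly. The $h$th formula implies the earlier ones, and its truth value is known to the members of the $h$th group. So $a_{pq}$ can compute $[x]_p$ and $[y]_q$, while $w_1$ knows whether $x=n$ and $w_2$ knows whether $y=n$.

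All responses take place at time $t$. Participant $a_{pq}$ adopts the value $c([x]_p,[y]_q)$, participant $w_1$ responds if $x=n$, and $w_2$ responds if $y=n$. If $e_1$ has not occurred by time $t$ then $x=0$, and likewise for $e_2$ and $y$. The filling requirements therefore give conditions 1–3. Under $\sigma_{nn}$ we have $x=y=n$, by (4) and Theorem 1. This proves the claim.

*Contractibility.* A filling extends piecewise linearly to a continuous map of a square into $K$. The four sides are mapped into the four edges of the cycle, so the cycle is contractible.

Conversely, a contraction gives a continuous map of a square into $K$ that takes the sides to these edges. Divide the square into an $m\times m$ grid, with $m$ odd. If $m$ is large, then by the Lebesgue number lemma the cells meeting at any grid point $z$ are all mapped into the open star of one vertex $c(z)$. The vertices assigned to the corners of a cell have intersecting open stars, and so span a simplex. If $z$ lies on a side, then $c(z)$ is an endpoint of the corresponding edge. Repeating the outer rows and columns gives an $(m+1)$-filling. Thus the cycle is contractible if and only if $Q$ is attainable in some $s_n$.

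*The reduction.* Suppose that we could compute a bound $\ell$, which we may take to be positive. By (4), a signature of length at most $\ell$ that is contained in some $s_n$ is contained in $s_{2\ell}$. Indeed, replace $h_d$ by $2\ell$ if $h_d=n$, and otherwise by whichever of $2d-1,2d$ has the parity of $h_d$.

All the networks involved are strongly connected. So, by Theorem 4, $Q$ is attainable in some $s_n$ if and only if it is attainable in $s_{2\ell}$. The cycle is therefore contractible if and only if a $2\ell$-filling exists. This can be decided by a finite search, a contradiction. □

## 6. CONCLUSIONS

The centibroom was introduced in [4] as a necessary condition for one family of formulas. The results above show that centibrooms are a complete invariant for a much larger class of properties. Two situations that contain the same signatures satisfy the same positive formulas under full information. If their networks are strongly connected, they also allow the same sets of responses to be attained in every weak-order task. For each formula or task, finitely many signatures decide the matter in all networks at once.

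The restrictions in these statements matter. A shape persists when messages travel faster, so a formula such as $\neg K_i\mathsf{occ}(e)$ is equivalent to no shape. Formulas involving ignorance need a different kind of description. It also remains to combine disjunctive or exclusive dependencies with the numerical timing constraints of [11, 12].

Finally, Theorems 5 and 6 leave a wide gap. We do not know which non-monotone tasks have computable shapes, or whether fewer than six participants suffice for Theorem 6.

## 7. REFERENCES

[1] K. R. Apt, A. Witzel, and J. A. Zvesper. Common knowledge in interaction structures. In *TARK*, 2009. arXiv:0907.0403.

[2] I. Ben-Zvi. *Causality, Knowledge and Coordination in Distributed Systems*. PhD thesis, Technion, 2011. arXiv:1112.4428.

[3] I. Ben-Zvi and Y. Moses. Agent-time epistemics and coordination. In *ICLA*, 2013. arXiv:1203.5399.

[4] I. Ben-Zvi and Y. Moses. The shape of reactive coordination tasks. In *TARK*, 2013. arXiv:1310.6407.

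[5] I. Ben-Zvi and Y. Moses. Beyond Lamport's happened-before: On time bounds and the ordering of events in distributed systems. *Journal of the ACM*, 61(2), 2014.

[6] K. M. Chandy and J. Misra. How processes learn. *Distributed Computing*, 1(1):40–52, 1986.

[7] M. S.-Y. Chwe. Communication and coordination in social networks. *Review of Economic Studies*, 67(1):1–16, 2000.

[8] A. Dan, R. Manohar, and Y. Moses. On using time without clocks via zigzag causality. In *PODC*, 2017. arXiv:1705.08627.

[9] R. Fagin, J. Y. Halpern, Y. Moses, and M. Y. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.

[10] E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM Journal on Computing*, 28(3):970–983, 1999.

[11] Y. A. Gonczarowski. *Timely Coordination in a Multi-Agent System*. MSc thesis, Hebrew University of Jerusalem, 2012. arXiv:1206.2032.

[12] Y. A. Gonczarowski and Y. Moses. Timely common knowledge. In *TARK*, 2013. arXiv:1310.6414.

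[13] É. Goubault, J. Ledent, and S. Rajsbaum. A simplicial complex model for dynamic epistemic logic to study distributed task computability. arXiv:1809.03095, 2018.

[14] J. Y. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM*, 37(3):549–587, 1990.

[15] M. Herlihy and S. Rajsbaum. The decidability of distributed decision tasks. In *STOC*, 1997.

[16] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3), 2:326–336, 1952.

[17] L. Lamport. Using time instead of timeout for fault-tolerant distributed systems. *ACM Transactions on Programming Languages and Systems*, 6(2):254–280, 1984.

[18] R. Nataf, G. Goren, and Y. Moses. Null messages, information and coordination. In *DISC*, 2023. arXiv:2208.10866.

[19] S. Nishimura. Proving unsolvability of set agreement task with epistemic mu-calculus. arXiv:2205.06452, 2022.

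[20] R. Parikh and P. Krasucki. Levels of knowledge in distributed systems. *Sādhanā*, 17(1):167–191, 1992.

[21] J. Stillwell. *Classical Topology and Combinatorial Group Theory*, 2nd edition. Springer, 1993.
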